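# The Exact Worst-Case Order of Output-Feedback Stabilizers That Depend Continuously on the Plant

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two controller orders are classically attached to an $n$th-order linear plant with $n_u$ independent inputs and $n_y$ independent outputs. One is the observer order $n-\max(n_u,n_y)$, which the cone complementarity algorithm of El Ghaoui, Oustry, and AitRami is guaranteed to reach. The other is Kimura's order $n-n_u-n_y+1$. We show that they are the two ends of one exact formula. Consider stabilizable and detectable continuous-time plants whose matrices, together with annihilators of the input and output matrices, vary continuously over a compact polyhedron of dimension at most $\delta$. Every such family has a stabilizing controller of order $m\ge0$ with continuously varying state-space matrices if and only if
$$m\ \ge\ \min\{\,n-n_u-n_y+1+\delta,\ \ n-\max(n_u,n_y)\,\}.$$
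In particular, no design method that returns these matrices as continuous functions of the plant can guarantee less than the observer order on this class of plants. For $\delta<\min(n_u,n_y)$, we also find the exact number of continuous designs that must be combined, in the worst case, to reach any given order down to Kimura's. When $n_u+n_y>n$, the order formula remains exact for controllable and observable plants on contractible parameter sets.

**Index Terms**—Cone complementarity, gain scheduling, reduced-order stabilization, static output feedback, topological complexity.

## I. INTRODUCTION

We study the stabilization of the plant
$$\dot x=Ax+Bu,\qquad y=Cx \tag{1}$$
with $x\in\mathbf R^n$, $u\in\mathbf R^{n_u}$, and $y\in\mathbf R^{n_y}$, by a controller
$$\begin{bmatrix}\dot x_c\\ u\end{bmatrix}=K\begin{bmatrix}x_c\\ y\end{bmatrix},\qquad x_c\in\mathbf R^m. \tag{2}$$
Throughout, $1\le n_u,n_y\le n$, the matrices $B,C$ have full rank, and the plant is stabilizable and detectable. We ask how small the order $m$ can be if $K$ has to be a continuous function of the plant.

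The question comes from the paper of El Ghaoui, Oustry, and AitRami [9]. Their cone complementarity algorithm solves a sequence of linear matrix inequality (LMI) problems. They proved that each step yields a controller of order at most $n-\max(n_u,n_y)$, the order of Luenberger [15] and of Davison and Chatterjee [7]. In their random tests it did better, and reached the order $n-n_u-n_y+1$ of Kimura [12]. One would like to know whether this algorithm, or a cleverer one of its kind, can be guaranteed to do so.

A fixed number of well-posed convex programs with unique solutions defines a continuous function of the data. A lower bound for continuous designs therefore applies to all such methods at once. Continuity is also required in gain scheduling, where the plant depends on measured parameters.

Continuity has a cost even in small examples. For $-1\le\theta\le1$, let
$$\dot x_1=u_1,\qquad \dot x_2=x_1+\theta u_2,\qquad \dot x_3=\theta x_2-(1-\theta^2)u_2,\qquad y=(x_2,x_3).$$
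These plants are controllable and observable, and $n_u+n_y>n$, so each has a static stabilizer. Take any continuous static gain, and let $k(\theta)$ be its entry from $x_2$ to $u_2$. The function $\theta-(1-\theta^2)k(\theta)$ changes sign, so it vanishes at some interior point. There the closed-loop matrix is block triangular, and its leading $2\times2$ block has trace $\theta^2/(1-\theta^2)\ge0$. Thus no continuous static gain stabilizes the whole family.

Much is known about a single plant. Static pole placement is generically possible when $n_un_y>n$ [25], and recent preprints prove that deciding static stabilizability is NP-hard [1], [14]. Hardness does not bear on our question, since a controller of Kimura's order always exists. The topology of the set of stabilizing gains is studied in [4]. Lee [13] uses it to rule out LMI descriptions of all the stabilizing gains of a plant, which still leaves open the possibility of selecting one gain per plant.

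For families of plants, it is classical that state feedbacks and observers can be chosen continuously [8], [11], [21]; see [18] for recent work on state feedback. Vector bundles have long been known to obstruct continuous canonical forms [10]. To our knowledge, the least order of a continuous output-feedback stabilizer has not been determined.

We determine its worst-case value for all $n,n_u,n_y$ and every number of parameters. Each parameter adds one to Kimura's bound, until the observer order is reached. Sufficiency at the two ends of this range is classical. Our contribution is the matching lower bound for families, and sufficiency in between.

Section II states and proves the main results. Section III treats minimal plants on contractible parameter sets. Section IV gives consequences for design algorithms, including that of [9]. Two auxiliary proofs are in the appendices.

*Notation:* For a symmetric matrix, $X>0$ means that $X$ is positive definite. The annihilators $B_\perp\in\mathbf R^{(n-n_u)\times n}$ and $C_\perp\in\mathbf R^{n\times(n-n_y)}$ are full-rank matrices with $B_\perp B=0$ and $CC_\perp=0$. If $M$ has full column rank, then $M^+=(M^TM)^{-1}M^T$. A compact polyhedron is a space homeomorphic to a finite simplicial complex. We write
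$$\mu=n-n_u,\qquad r=n-n_y,\qquad \nu=\min(n_u,n_y),\qquad d=m+n_u+n_y-n .$$
Kimura's order corresponds to $d=1$, and the observer order to $d=\nu$.

## II. CONTINUOUS REDUCED-ORDER STABILIZATION

### A. Formulation and Main Results

As in the LMI formulation of [9], we count the annihilators among the data of a plant. A *family* is a continuous map
$$\theta\mapsto(A,B,C,B_\perp,C_\perp)(\theta)$$
from a compact polyhedron $\Theta$ to the set of plants (1). Its *dimension* is that of $\Theta$. Continuous annihilators exist automatically when $\Theta$ is contractible, or when $B$ and $C$ are constant.

A *continuous stabilizer of order $m$* is a continuous map $K:\Theta\to\mathbf R^{(m+n_u)\times(m+n_y)}$ such that $K(\theta)$ stabilizes the plant at $\theta$, for every $\theta$. More generally, continuous maps $K_1,\dots,K_g$ on $\Theta$ *cover* the family if at every $\theta$ at least one of them is stabilizing.

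**Theorem 2.1:** Let $m,\delta\ge0$. Every family of dimension at most $\delta$ has a continuous stabilizer of order $m$ if and only if
$$m\ \ge\ \min\{\,n-n_u-n_y+1+\delta,\ \ n-\max(n_u,n_y)\,\}. \tag{3}$$

**Theorem 2.2:** Let $m,\delta\ge0$ and $d\ge1$. Every family of dimension at most $\delta$ is covered by $\lceil(\delta+1)/d\rceil$ continuous controllers of order $m$. If $\delta<\min(n_u,n_y)$, some family of dimension $\delta$ cannot be covered by fewer.

The rest of this section proves these theorems. Transposing the plant and the controller exchanges $n_u$ and $n_y$. In all proofs we therefore assume $n_u\le n_y$, so that $\nu=n_u$ and $r\le\mu$, and the observer order is $r$.

### B. System Augmentation and Two Standard Facts

The closed-loop matrix is $A_K=\tilde A+\tilde BK\tilde C$, where
$$\tilde A=\begin{bmatrix}A&0\\0&0_m\end{bmatrix},\qquad \tilde B=\begin{bmatrix}0&B\\ I_m&0\end{bmatrix},\qquad \tilde C=\begin{bmatrix}0&I_m\\ C&0\end{bmatrix}. \tag{4}$$
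The augmented plant is stabilizable and detectable, and its annihilators are those of (1) padded with zeros. Its static problem has the same $\mu,r,d$ as the order-$m$ problem for (1).

We identify $\mathbf R^n$ with $\mathbf R^n\times\{0\}\subset\mathbf R^{n+m}$. For every $K$,
$$A_K^Tb=A^Tb\quad(b\in\ker B^T),\qquad A_Kf=Af\quad(f\in\ker C). \tag{5}$$

*Elimination* [3, Sec. 2.6.2]: Given $Y>0$, there is a $K$ with $(A+BKC)Y+Y(A+BKC)^T<0$ if and only if
$$B_\perp(AY+YA^T)B_\perp^T<0,\qquad C_\perp^T(A^TY^{-1}+Y^{-1}A)C_\perp<0. \tag{6}$$

*Convex selection:* Suppose that a strict LMI depends continuously on a parameter in a metric space and is feasible for every value of the parameter. Then it has a continuous solution. Indeed, a solution at one point remains a solution nearby, and these local solutions can be combined by a partition of unity.

### C. Controller Construction

The continuous change of state $x\mapsto(Cx,C_\perp^Tx)$ allows us to take $C=[I\ \ 0]$ and $C_\perp=[0\ \ I]^T$. Partition $A$ accordingly. For $L\in\mathbf R^{r\times n_y}$, put
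$$T_L=\begin{bmatrix}I\\ L\end{bmatrix},\qquad W_L=[-L\ \ I],\qquad F_L=W_LAC_\perp=A_{22}-LA_{12}.$$

We first recall why the observer order suffices. The pair $(A_{12},A_{22})$ is detectable, so the LMI
$$Q>0,\qquad (QA_{22}-RA_{12})+(QA_{22}-RA_{12})^T<0 \tag{7}$$
in $(Q,R)$ is feasible. Convex selection gives a continuous $L=Q^{-1}R$ with $F_L$ Hurwitz. In the same way, it gives a continuous $G$ with $A+BG$ Hurwitz. The controller
$$\hat x=T_Ly+C_\perp x_c,\qquad u=G\hat x,\qquad \dot x_c=W_L(A+BG)\hat x \tag{8}$$
has order $r$. With $e=x_c-W_Lx$, the closed loop is
$$\dot e=F_Le,\qquad \dot x=(A+BG)x+BGC_\perp e,$$
which is stable. (When $r=0$, this is just $u=Gy$.) The construction works over any metric parameter space, including the space of all plants. Higher orders are obtained by adding decoupled stable states.

Now let $r\ge1$ and $d\ge1$. By augmentation, we may assume $m=0$. We use the classical device of choosing an observer first and then solving a state-feedback problem on the range of $T_L$; see [12], [23], and, for a version in terms of Lyapunov equations, [6].

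Let $\mathcal L$ be the set of $L$ for which there are $V>0$ and $P>0$ such that
$$F_LP+PF_L^T<0,\qquad B_\perp(AY+YA^T)B_\perp^T<0,\qquad Y:=T_LVT_L^T+C_\perp PC_\perp^T. \tag{9}$$
For fixed $L$, these are LMIs in $(V,P)$. Moreover, $Y>0$ and $YW_L^T=C_\perp P$. Hence $C_\perp^TY^{-1}AC_\perp=P^{-1}F_L$, and (9) implies (6). Two applications of convex selection now show that a continuous choice $L(\theta)\in\mathcal L(\theta)$ yields continuous $V,P$, and then a continuous stabilizer $K$.

Say that a set has *property $E_d$* if it is nonempty and, for $1\le j\le d-1$, every continuous map from the boundary of a $j$-simplex into the set extends to the simplex.

**Lemma 2.3:** For each plant with $r\ge1$ and $d=n_u+n_y-n\ge1$, the set $\mathcal L$ has property $E_d$.

**Lemma 2.4:** Let $\Theta$ be a compact polyhedron of dimension at most $\delta$. Let $O\subset\Theta\times\mathbf R^D$ be open, and suppose that every fiber $O_\theta$ has property $E_d$. Then $\Theta$ is the union of $\lceil(\delta+1)/d\rceil$ open sets, on each of which there is a continuous map $\theta\mapsto L(\theta)\in O_\theta$.

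The proofs are in Appendices A and B. Lemma 2.4 combines known selection arguments [16], [24] with Schwarz's dimension bound [19].

The set $\{(\theta,L):L\in\mathcal L(\theta)\}$ is open. The two lemmas therefore give $\lceil(\delta+1)/d\rceil$ open sets that cover $\Theta$, each carrying a continuous stabilizer. Shrink them to a closed cover, and extend each stabilizer to $\Theta$ by Tietze's theorem. Together with (8) for the case $r=0$, this proves the first assertion of Theorem 2.2.

Only one controller is needed when $d\ge\delta+1$. Together with (8), this proves that (3) is sufficient.

### D. A Feedback-Invariant Obstruction

For the lower bounds, assume $1\le r\le\mu$. A *positive chain* of a plant consists of vectors $b_0,\dots,b_\mu$ and $f_0,\dots,f_r$ in $\mathbf R^n$ such that
$$B^Tb_i=0,\quad A^Tb_i=b_{i+1}\quad(i<\mu),\qquad\qquad Cf_j=0,\quad Af_j=f_{j+1}\quad(j<r),$$
and such that the numbers
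$$h_{i+j}=b_i^Tf_j=b_0^TA^{i+j}f_0,\qquad 0\le i\le\mu,\quad 0\le j\le r,$$
are nonnegative and not all zero.

By (5), no controller changes the Markov parameters $h_0,\dots,h_{\mu+r}$. The next proof rests on the fact that they have no stable realization of dimension at most $\mu+r$. (See [5] on the stability of partial realizations in general.)

**Lemma 2.5:** Suppose that a plant has a positive chain. Let $K$ be a controller of any order $m$, and let $S>0$ satisfy $A_K^TS+SA_K<0$. Then the $\mu+r+1$ vectors
$$b_0,\dots,b_\mu,\ Sf_0,\dots,Sf_{r-1}$$
are linearly independent in $\mathbf R^{n+m}$.

*Proof:* Put $\hat A=S^{1/2}A_KS^{-1/2}$, $\hat b_i=S^{-1/2}b_i$, and $\hat f_j=S^{1/2}f_j$. Then $\hat A+\hat A^T<0$. By (5), we have $\hat A^T\hat b_i=\hat b_{i+1}$ for $i<\mu$, and $\hat A\hat f_j=\hat f_{j+1}$ for $j<r$.

Let $\mathcal G$ be the span of $\hat b_0,\dots,\hat b_\mu,\hat f_0,\dots,\hat f_{r-1}$. We must show that $\dim\mathcal G=\mu+r+1$. Let $\Pi$ be the orthogonal projection onto $\mathcal G$, and let $A_c=\Pi\hat A|_{\mathcal G}$. The symmetric part of $A_c$ is negative definite, so $A_c$ is Hurwitz. Also,
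$$(A_c^T)^i\hat b_0=\hat b_i\quad(i\le\mu),\qquad A_c^j\hat f_0=\Pi\hat f_j\quad(j\le r).$$
Thus $\hat b_0^TA_c^k\hat f_0=h_k$ for $0\le k\le\mu+r$.

Suppose that $\dim\mathcal G\le\mu+r$. Multiply the characteristic polynomial of $A_c$ by a power of $s+1$ to obtain a monic Hurwitz polynomial $\chi(s)=\sum_k\chi_ks^k$ of degree $\mu+r$. All its coefficients are positive, and $\chi(A_c)=0$. Hence
$$0=\hat b_0^T\chi(A_c)\hat f_0=\sum_{k=0}^{\mu+r}\chi_kh_k>0,$$
a contradiction. ∎

Since $n+m=\mu+r+d$, the span of these vectors has codimension $d-1$. We now construct a family along which this span twists too much to have small codimension.

### E. A Worst-Case Family

Fix $0\le\delta\le n_u-1$. Let $v$ range over the unit sphere of $\mathbf R^{\delta+1}\subset\mathbf R^{n_u}$. The plant will be unchanged when $v$ is replaced by $-v$, so the parameter space is the real projective space $\mathbf{RP}^\delta$.

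Set $\gamma_0=0$ and
$$\gamma_i=(1,i,\dots,i^\delta,0,\dots,0)^T\in\mathbf R^{n_u},\qquad c_i=\gamma_i^Tv,\qquad 1\le i\le\mu.$$
By the Vandermonde determinant, at most $\delta$ of the $c_i$ vanish at any given $v$, and the corresponding $\gamma_i$ are linearly independent.

Let $\alpha_k(s)=\prod_{i=1}^k(s+i)$. Define
$$\varphi_0(s)=1,\qquad \varphi_i(s)=\frac{c_i}{s+i}\quad(1\le i\le\mu),\qquad H_{ij}=\int_0^1\varphi_i\varphi_j\,\alpha_\mu\alpha_r\,ds .$$
For $i\ge1$, these functions satisfy
$$s\varphi_i=-i\varphi_i+c_i\varphi_0. \tag{10}$$

In $\mathbf R^n=\mathbf R^\mu\times\mathbf R^{n_u}$, take the orthonormal vectors $p_0=(0,v)$ and $p_i=(e_i,0)$ for $1\le i\le\mu$, where the $e_i$ are the standard basis vectors. Put
$$q_j=\sum_{i=0}^\mu H_{ij}\,p_i+\bigl(0,(I-vv^T)\gamma_j\bigr),\qquad 0\le j\le r.$$
Then $p_i^Tq_j=H_{ij}$. Under $v\mapsto-v$, the quantities $c_i,p_0,q_0$ change sign, while $p_i$ and $q_j$ are unchanged for $i,j\ge1$.

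The vectors $q_0,\dots,q_r$ are independent for every $v$. To see this, suppose that $\sum_ja_jq_j=0$. Taking the inner product with $\sum_{i=0}^ra_ip_i$ gives
$$\int_0^1\Bigl(\sum_{j=0}^ra_j\varphi_j\Bigr)^2\alpha_\mu\alpha_r\,ds=0 .$$
Thus $a_0=0$, and $a_jc_j=0$ for all $j\ge1$. For the indices with $c_j=0$, we have $q_j=(0,\gamma_j)$. These vectors are independent, so all the $a_j$ vanish.

We want a matrix $A$ such that
$$A^Tp_i=-ip_i+c_ip_0\quad(1\le i\le\mu),\qquad Aq_j=-jq_j+c_jq_0\quad(1\le j\le r). \tag{11}$$
Write these equations as $A^TM=M'$ and $AN=N'$, with $M=[p_1\cdots p_\mu]$ and $N=[q_1\cdots q_r]$. Whenever $M,N$ have full column rank and $M'^TN=M^TN'$, such equations are solved by
$$A=A_1+(N'-A_1N)N^+,\qquad A_1=(M'M^+)^T. \tag{12}$$
By (10), the $(i,j)$ entries of $M'^TN$ and $M^TN'$ both equal $\int_0^1s\,\varphi_i\varphi_j\alpha_\mu\alpha_r\,ds$. We may therefore define $A$ by (12). The matrices $M,M',N,N'$ are even in $v$, so $A$ is a continuous function on $\mathbf{RP}^\delta$.

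Take $B=[0\ \ I]^T$, $B_\perp=M^T$, and $C_\perp=N$. It remains to choose $C$. The space of full-rank $n\times r$ matrices is $(n_y-1)$-connected [22, Sec. 25], and $\delta\le n_y-1$. Hence $N$ extends, with full rank, to the cone over $\mathbf{RP}^\delta$. The cone is contractible, so the orthogonal complement of the range of $N$ has a continuous basis over it. Use this basis for the rows of $C$.

If $\sum_{i\ge1}a_ip_i$ is a complex eigenvector of $A^T$ with eigenvalue $\lambda$, then (11) gives $(\lambda+i)a_i=0$ for all $i$. Every uncontrollable eigenvalue is thus a negative integer. Since $q_0,\dots,q_r$ are independent, the same argument applies to the unobservable eigenvalues. The plants are therefore stabilizable and detectable. We call this family $\mathcal F_\delta$.

**Lemma 2.6:** At any point of $\mathcal F_\delta$, if $S>0$ and $A_K^TS+SA_K<0$, then $p_0,\dots,p_\mu,Sq_1,\dots,Sq_r$ are linearly independent.

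*Proof:* Suppose first that no $c_i$ vanishes. Then $\varphi_0,\dots,\varphi_\mu$ is a basis of the proper rational functions with denominator $\alpha_\mu$, and $\varphi_1,\dots,\varphi_\mu$ is a basis of the strictly proper ones. The same holds with $r$ in place of $\mu$. Define linear maps by $\Phi(\varphi_i)=p_i$ for $i\le\mu$ and $\Psi(\varphi_j)=q_j$ for $j\le r$, and set
$$b_i=\Phi(s^i/\alpha_\mu),\qquad f_j=\Psi(s^j/\alpha_r).$$
By (10) and (11), these vectors satisfy the chain relations. Moreover,
$$b_i^Tf_j=\int_0^1s^{i+j}\,ds>0 .$$
The vectors $b_0,\dots,b_\mu$ have the same span as $p_0,\dots,p_\mu$, and $f_0,\dots,f_{r-1}$ have the same span as $q_1,\dots,q_r$. Lemma 2.5 gives the result.

Now let $v$ be arbitrary. A linear dependence would give $Sf=b$, where $f\ne0$ is a combination of $q_1,\dots,q_r$ and $b$ is a combination of $p_0,\dots,p_\mu$. Choose $v'$ near $v$ with all $c_i(v')\ne0$, and form $f',b'$ at $v'$ with the same coefficients. With $e=b'-Sf'$, the symmetric matrix
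$$S'=S+\frac{ef'^T+f'e^T}{\|f'\|^2}-\frac{(e^Tf')\,f'f'^T}{\|f'\|^4}$$
satisfies $S'f'=b'$, and it tends to $S$ as $v'\to v$. For $v'$ close enough to $v$, the pair $(K,S')$ satisfies the strict inequalities at $v'$. This contradicts the first case. ∎

### F. The Lower Bounds

**Proposition 2.7:** Let $r\ge1$ and $0\le\delta<\nu$. If $\mathbf{RP}^\delta$ is the union of $g$ open sets, on each of which $\mathcal F_\delta$ has a continuous stabilizer of order $m$, then $gd\ge\delta+1$.

*Proof:* Lemma 2.6 forces $d\ge1$. Let $\omega$ be the generator of
$$H^*(\mathbf{RP}^\delta;\mathbf Z_2)=\mathbf Z_2[\omega]/(\omega^{\delta+1}).$$
The vector $p_0=(0,v)$ spans the tautological line bundle, whose total Stiefel–Whitney class is $1+\omega$ [17, Sec. 4].

Let $U$ be one of the open sets. On $U$, the solution $S>0$ of $A_K^TS+SA_K=-I$ is continuous. By Lemma 2.6, the vectors $p_0,\dots,p_\mu,Sq_1,\dots,Sq_r$ span a subbundle of $U\times\mathbf R^{n+m}$. All of them except $p_0$ are well-defined functions on $U$. The subbundle is therefore the direct sum of the tautological bundle and a trivial bundle.

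Its orthogonal complement $\xi$ has rank $d-1$. The Whitney product formula gives
$$w(\xi)=(1+\omega)^{-1}=1+\omega+\omega^2+\cdots\quad\text{on }U.$$
Since $w_d(\xi)=0$, the class $\omega^d$ vanishes on $U$. It thus comes from $H^d(\mathbf{RP}^\delta,U;\mathbf Z_2)$.

The product of the $g$ relative classes obtained in this way lies in $H^{gd}(\mathbf{RP}^\delta,\mathbf{RP}^\delta;\mathbf Z_2)=0$. Hence $\omega^{gd}=0$, that is, $gd\ge\delta+1$. ∎

The last step is the cup-length argument of Schwarz [19], which Smale [20] applied to algorithms.

Proposition 2.7 proves the second assertion of Theorem 2.2 when $r\ge1$, because a continuous controller is stabilizing on an open set. When $r=0$, we have $d\ge\nu>\delta$, and the assertion is trivial.

To finish the proof of Theorem 2.1, suppose that (3) fails. Then $0\le m<r$ and $d\le\delta':=\min(\delta,\nu-1)$. By Proposition 2.7 with $g=1$, the family $\mathcal F_{\delta'}$ has no continuous stabilizer of order $m$. ∎

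*Remark 2.1:* The obstruction also occurs on boxes. The family $\mathcal F_\delta$ can be deformed to a constant within the space of plants. First subtract a large multiple of $I$ from $A$, then move $A$ linearly to $-I$, and finally contract $(C,C_\perp)$ along the cone used above. Now $\mathbf{RP}^\delta$ embeds as a subpolyhedron of $[0,1]^{2\delta+1}$, so the homotopy extension property extends $\mathcal F_\delta$ to this cube. In particular, the observer order is necessary for some family on a box with $2\nu-1$ parameters.

## III. MINIMAL PLANTS

For $\delta\ge1$, some members of $\mathcal F_\delta$ have stable hidden modes. When $n_u+n_y>n$, we can dispense with these and make the parameter set contractible, with no increase in its dimension. In this range every individual plant has a static stabilizer, so the whole controller order is due to continuity.

**Theorem 3.1:** Let $n_u+n_y>n$ and $0\le m<n-\max(n_u,n_y)$. There is a family of controllable and observable plants, on a contractible compact polyhedron of dimension $d$, that has no continuous stabilizer of order $m$. For $m=0$, the polyhedron can be taken to be a cube.

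Thus, when $n_u+n_y>n$, condition (3) remains necessary and sufficient for minimal plants on contractible polyhedra.

*Proof:* Let $f_0,\dots,f_r$ be fixed orthonormal vectors in $\mathbf R^n$. Their orthogonal complement $Z$ has dimension $n_y-1\ge\mu$. We will choose a contractible $\Theta$ and continuous maps $\tau:\Theta\to[0,1]$ and $z_0,\dots,z_{\mu-1}:\Theta\to Z$ with two properties:

1) the $z_i$ with $i<\mu-r$ are constant and orthonormal;
2) all the $z_i$ are orthonormal on $\Sigma=\{\theta:\tau(\theta)=0\}$.

Given such maps, put
$$b_i=z_i\quad(i<\mu-r),\qquad b_i=z_i+\tau f_{\mu-i}\quad(\mu-r\le i<\mu),\qquad b_\mu=\tau f_0+f_r .$$
These vectors are independent. On $\Sigma$, this follows from 2). Elsewhere, it follows from 1) and the independence of the components of $b_{\mu-r},\dots,b_\mu$ orthogonal to $Z$. Also, $b_i^Tf_j=h_{i+j}$, where $h_\mu=\tau$, $h_{\mu+r}=1$, and all other $h_k$ are zero.

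Define $A$ by (12), with
$$M=[b_0\cdots b_{\mu-1}],\quad M'=[b_1\cdots b_\mu],\quad N=[f_0\cdots f_{r-1}],\quad N'=[f_1\cdots f_r].$$
The condition $M'^TN=M^TN'$ holds because $b_i^Tf_j$ depends only on $i+j$. Since $\Theta$ is contractible, there are continuous full-rank $B,C$ with annihilators $M^T,N$. Each of these plants has a positive chain.

The matrix $A^T$ shifts the independent vectors $b_i$, so it has no eigenvector in the complex span of $b_0,\dots,b_{\mu-1}$. Hence the plants are controllable. The same argument with the $f_j$ shows that they are observable.

Suppose that a continuous stabilizer of order $m$ exists, and let $S$ be a continuous Lyapunov matrix. By Lemma 2.5,
$$[\,b_0\cdots b_\mu\ \ Sf_0\cdots Sf_{r-1}\,]$$
maps $\Theta$ into the space $\mathcal V$ of full-rank $(n+m)\times(\mu+r+1)$ matrices. Its restriction to $\Sigma$ is null-homotopic, because $\Theta$ is contractible.

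On $\Sigma$, every $b_i$ is orthogonal to $f_0,\dots,f_{r-1}$. There the displayed matrix has full rank for every $S>0$, so we may deform $S$ linearly to $I$. After reordering the columns, we conclude that
$$E=[\,f_0\cdots f_r\ \ z_0\cdots z_{\mu-1}\,]:\Sigma\to\mathcal V$$
is null-homotopic. We now choose the data to make this false.

The space $\mathcal V$ deformation retracts onto the Stiefel manifold of orthonormal frames of codimension $d-1$. Fix all columns but one of such a frame, and let the remaining column range over all unit vectors orthogonal to the others. This defines a map $\iota:\mathbf S^{d-1}\to\mathcal V$.

For $d=1$, the image of $\iota$ meets both components of $\mathcal V$. For $d\ge2$, the space $\mathcal V$ is $(d-2)$-connected, and $\iota$ generates $\pi_{d-1}(\mathcal V)$, which is $\mathbf Z$ or $\mathbf Z_2$ [22, Sec. 25.6]. By the Hurewicz theorem, $\iota$ is then nonzero on $H_{d-1}(\,\cdot\,;\mathbf Z_2)$.

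*Case $m=0$.* Here $\dim Z=\mu-1+d$. Take $z_0,\dots,z_{\mu-2}$ constant and orthonormal. Let $\Theta$ be the unit ball of their orthogonal complement in $Z$, which is homeomorphic to a $d$-cube. Set $z_{\mu-1}=\theta$ and $\tau=1-\|\theta\|$. Then $E=\iota$, which is not null-homotopic.

*Case $m\ge1$.* Here $2\le d\le n_u-1$. Fix orthonormal $\bar z_0,\dots,\bar z_{\mu-1}$ in $Z$. The vectors of $Z$ orthogonal to all $\bar z_i$ with $i<\mu-r$ form a space of dimension $n_u-1$. Choose a $d$-dimensional subspace $Z_0$ of this space. For unit vectors $v\in Z_0$, write $R_v=I-2vv^T$, and let
$$\Theta=\{tR_v:\ 0\le t\le1,\ v\in Z_0,\ \|v\|=1\}.$$
This is the cone over $\mathbf{RP}^{d-1}$. Set $\tau=1-t$. Set $z_i=\bar z_i$ for $i<\mu-r$, and $z_i=tR_v\bar z_i$ for the other indices.

On $\Sigma=\mathbf{RP}^{d-1}$, we have $E=R_v\bar E$ for a constant frame $\bar E$, with $R_v$ now acting on $\mathbf R^{n+m}$. Since $\mathcal V$ is connected, we may deform $\bar E$ to a frame consisting of an orthonormal basis of $Z_0^\perp\subset\mathbf R^{n+m}$ and one unit vector $e\in Z_0$. The map $E$ becomes $[v]\mapsto R_ve$ followed by $\iota$.

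The map $[v]\mapsto R_ve$ collapses the projective hyperplane $v\perp e$ to the point $e$, and sends its complement homeomorphically onto $\mathbf S^{d-1}\setminus\{e\}$. It therefore has degree one modulo 2. Thus $E$ is nonzero on $H_{d-1}(\,\cdot\,;\mathbf Z_2)$, and it is not null-homotopic. ∎

## IV. CONSEQUENCES FOR DESIGN ALGORITHMS

### A. Continuous Methods and Branching

A *continuous design* is a continuous map from the space of all plants (1) of given dimensions to controllers (2) of a given order. Formula (8) is a continuous design of the observer order that always succeeds. Below that order, failures occur, and they persist under perturbation of the plant.

**Corollary 4.1:** Let $0\le m<n-\max(n_u,n_y)$, and let $g\ge1$ satisfy $gd<\nu$. (The value $g=1$ always qualifies.) For any $g$ continuous designs of order $m$, there is a nonempty open set of plants that none of them stabilizes.

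*Proof:* Replace $A$ by $A+\frac12I$ in $\mathcal F_{\nu-1}$. The plants remain stabilizable and detectable. Let $K_i(\theta)$ be the controllers that the designs return for them.

By Proposition 2.7, there is a $\theta$ at which none of the controllers $K_i(\theta)-\frac12\operatorname{diag}(I_m,0)$ stabilizes the unshifted plant. At this $\theta$, each $K_i$ leaves the shifted plant with a closed-loop eigenvalue of real part at least $\frac12$. By continuity, all $g$ designs fail on a neighborhood of that plant. ∎

*Remark 4.1:* Consider a finite decision tree that evaluates continuous functions, branches on their signs, and returns a stabilizer of order $m<n-\max(n_u,n_y)$ for every plant. The parameters of $\mathcal F_{\nu-1}$ that reach a given leaf form a locally closed set. The output at that leaf extends continuously to a neighborhood of this set, and it remains stabilizing on a smaller neighborhood. By Proposition 2.7, the tree has at least $\lceil\nu/d\rceil$ leaves. In particular, when Kimura's order is nonnegative, reaching it takes at least $\min(n_u,n_y)$ leaves, however much continuous computation is allowed.

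### B. Cone Complementarity Linearization

Fix a decay rate $\beta>0$. Applied to the augmented plant (4), the algorithm of [9] obtains $(X_{j+1},S_{j+1})$ by minimizing $\operatorname{Tr}(S_jX+X_jS)$ subject to
$$\begin{gathered}\tilde B_\perp(\tilde AX+X\tilde A^T+2\beta X)\tilde B_\perp^T\le0,\qquad \tilde C_\perp^T(\tilde A^TS+S\tilde A+2\beta S)\tilde C_\perp\le0,\\ \begin{bmatrix}X&I\\ I&S\end{bmatrix}\ge0 .\end{gathered} \tag{13}$$
Its goal is $X_jS_j=I$. A *run* is any sequence obtained in this way, with any choice among tied minimizers.

**Corollary 4.2:** Let $m\ge0$, $d\ge1$, and $g,k\ge1$, with $gd<\nu$. Take any $g$ rules that assign starting matrices $X_0,S_0>0$ continuously to the plant. Then there is a plant that has an order-$m$ stabilizer with decay rate $\beta$, and for which each rule starts a run with $X_jS_j\ne I$ for all $1\le j\le k$.

*Proof:* Since $d<\nu$, we have $m<r$. Use $\mathcal F_{\nu-1}$ with $A$ multiplied by $1+\beta$. Rescaling $K$ shows that Proposition 2.7 still applies. The plants with state matrix $A+\beta I$ are now stabilizable and detectable. Hence (13) is strictly feasible. By Theorem 2.1 with $\delta=0$, each plant of the family also has an order-$m$ stabilizer with decay rate $\beta$.

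Add $\epsilon\operatorname{Tr}(X^2+S^2)$ to each objective, with $\epsilon>0$. Suppose that $\theta$ and $\epsilon$ converge along a sequence, and that the weights $X_j,S_j$ converge to positive definite limits. A strictly feasible point of the limit problem is eventually feasible along the sequence, and such points are dense in the limit feasible set. Comparison with these points shows that the minimizers stay bounded and that each of their limit points solves the limit problem. These limit points are positive definite by the last constraint in (13).

For fixed $\epsilon>0$, the minimizers are unique. The regularized iterates are therefore continuous in $\theta$.

For each rule, consider the open set of $\theta$ at which $A_KX_k+X_kA_K^T<0$ is feasible in $K$. By convex selection, this set carries a continuous stabilizer. By Proposition 2.7, some $\theta_\epsilon$ lies in none of these $g$ sets.

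Let $\epsilon\to0$ along a subsequence on which $\theta_\epsilon$ and the first $k$ iterates of all the rules converge. The limits are runs of the unregularized algorithm. For each of them, $A_KX_k+X_kA_K^T<0$ is infeasible, since feasibility is an open condition. If $X_kS_k=I$, then (13), the inequality $\beta>0$, and elimination would make it feasible. Hence $X_kS_k\ne I$.

Finally, suppose that $X_jS_j=I$ for some $1\le j<k$. Every feasible pair then satisfies
$$\operatorname{Tr}(S_jX+X_jS)\ge\operatorname{Tr}(X_j^{-1}X+X_jX^{-1})\ge2(n+m),$$
with equality throughout only at $(X_j,S_j)$. The run would be constant from step $j$ on, which contradicts $X_kS_k\ne I$. ∎

## V. CONCLUDING REMARKS

The order guaranteed in [9] and the order observed there are both sharp, for different problems. Kimura's bound is the worst case for one plant at a time. The observer order is the worst case for a continuous design. Formula (3) passes from one to the other as the number of parameters grows from $0$ to $\min(n_u,n_y)-1$. These worst-case results give no estimate of how often a method fails on random plants, and they are consistent with the good behavior reported in [9].

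Our notion of continuity concerns the matrix $K$. For $m\ge1$, one could ask only that the controller's transfer function be continuous, or that the LMI variables of the unaugmented plant be continuous. Our lower bounds do not cover these weaker requirements. In particular, they do not settle the conjecture in [9] that the direct and augmented algorithms give the same order.

Three further questions remain open: the exact order for minimal plants when $n_u+n_y\le n$, the exact dynamic order on a box of given dimension, and the exact number of continuous controllers needed when $\delta\ge\min(n_u,n_y)$.

## APPENDIX A
## PROOF OF LEMMA 2.3

Let $\mathcal L_0$ be the open set of $L$ with $F_L$ Hurwitz. It is nonempty, and it contains the open set $\mathcal L$.

Every continuous map from a sphere into $\mathcal L_0$ extends to the ball. To see this, solve $F_L^TQ+QF_L=-I$ along the sphere, and put $R=QL$. Extend $(Q,R)$ within the convex set (7), and return to $L=Q^{-1}R$.

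Call $L$ *exceptional* if $B_\perp T_L$ has rank less than $\mu$, or if $B_\perp(sI-A)T_L$ has rank less than $\mu$ for some $s$ with $\operatorname{Re}s\ge0$. These matrices have $\mu$ rows and $n_y=\mu+d$ columns. Let $\mathcal Z$ be the semialgebraic set of exceptional $L$.

*Step 1: $\mathcal L_0\setminus\mathcal Z\subset\mathcal L$.* For $L\in\mathcal L_0\setminus\mathcal Z$, choose an invertible $J$ with $B_\perp T_LJ=[I\ \ 0]$, and write $B_\perp AT_LJ=[A'\ \ B']$. The matrix $[sI-A'\ \ {-B'}]$ has full row rank for $\operatorname{Re}s\ge0$, so $(A',B')$ is stabilizable. Choose $V_1>0$ and $V_2$ such that $A'V_1+B'V_2$ has negative definite symmetric part. For large $t$,
$$V=J\begin{bmatrix}V_1&V_2^T\\ V_2&tI\end{bmatrix}J^T>0,\qquad B_\perp AT_LVT_L^TB_\perp^T=A'V_1+B'V_2 .$$
Then (9) holds when $P$ is a sufficiently small multiple of a positive definite solution of $F_LP+PF_L^T<0$.

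*Step 2: $\mathcal Z$ has codimension at least $d$.* We use the standard dimension theory of semialgebraic sets [2]. Let $\mathcal M\subset\mathbf C^n$ be the complexification of $\ker B^T$. Put $\mathcal M_\infty=\mathcal M$, and $\mathcal M_s=(sI-A^T)\mathcal M$ for $\operatorname{Re}s\ge0$. By stabilizability, each of these spaces has complex dimension $\mu$.

If $L$ is exceptional, there is a nonzero $b=(b_1,b_2)$ in one of these spaces with
$$b^TT_L=b_1^T+b_2^TL=0. \tag{14}$$
This condition depends only on the complex line through $b$. We count two kinds of lines separately.

First suppose that $\operatorname{Re}b$ and $\operatorname{Im}b$ are independent. If (14) has a real solution $L$, then $\operatorname{Re}b_2$ and $\operatorname{Im}b_2$ are independent as well. The solutions then form an affine space of codimension $2n_y$. The lines in question form a set of real dimension at most $2(\mu-1)+2=2\mu$. This part of $\mathcal Z$ has codimension at least $2n_y-2\mu=2d$.

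Otherwise, the line is spanned by a real vector, and the solution set of (14) is empty or has codimension $n_y$. It suffices to show that these real lines form a set of dimension at most $\mu$.

- Those with $s$ real or infinite form a set of dimension at most $(\mu-1)+1=\mu$.
- If $s$ is not real and $\mathcal M_s$ is invariant under conjugation, then $\mathcal M_s$ contains $(sI-A^T)a-(\bar sI-A^T)a=(s-\bar s)a$ for every $a\in\mathcal M$. Hence $\mathcal M_s=\mathcal M_\infty$, which has already been counted.
- For every other nonreal $s$, the real vectors in $\mathcal M_s$ form a space of dimension at most $\mu-1$. These values of $s$ contribute a set of lines of dimension at most $(\mu-2)+2=\mu$, and no lines if $\mu=1$.

This part of $\mathcal Z$ therefore has codimension at least $n_y-\mu=d$.

*Step 3: Extension.* By Steps 1 and 2, $\mathcal L$ is nonempty. Take a map from the boundary of a $j$-ball into $\mathcal L$, with $1\le j\le d-1$. Extend it to a map of the ball into $\mathcal L_0$, and approximate the extension closely by a smooth map $\ell$.

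The set $\mathcal Z$ is a finite union of smooth manifolds of codimension greater than $j$. Hence the set of differences $L-\ell(z)$, with $L\in\mathcal Z$ and $z$ in the ball, has measure zero. Some arbitrarily small translate of $\ell$ therefore takes its values in $\mathcal L_0\setminus\mathcal Z\subset\mathcal L$.

Since $\mathcal L$ is open, the boundary values of this translate are joined to the original ones by segments in $\mathcal L$. Attaching these segments gives the required extension. ∎

## APPENDIX B
## PROOF OF LEMMA 2.4

Fix a metric on $\Theta$. Say that a continuous map from a compact space to $\mathbf R^D$ is *$\epsilon$-admissible at $\theta$* if its image lies in $O_{\theta'}$ whenever $\operatorname{dist}(\theta,\theta')<\epsilon$. For a fixed map and fixed $\epsilon$, the set of such $\theta$ is closed. If the image lies in $O_\theta$, then for some $\epsilon>0$ the map is $\epsilon$-admissible at all points near $\theta$.

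Let $\Delta^j$ be the standard $j$-simplex. For $0\le j\le d-1$, we choose finite sets $\Gamma_j$ of maps $\Delta^j\to\mathbf R^D$, and numbers $\epsilon_0\ge\dots\ge\epsilon_{d-1}>0$, with two properties.

1) At each $\theta$, some member of $\Gamma_0$ is $2\epsilon_0$-admissible.
2) Let $j\ge1$. If a map on $\partial\Delta^j$ restricts to a member of $\Gamma_{j-1}$ on each facet and is $\epsilon_{j-1}$-admissible at $\theta$, then it has an extension in $\Gamma_j$ that is $2\epsilon_j$-admissible at $\theta$.

The first choice is possible because the fibers are nonempty and $\Theta$ is compact. For the second, there are only finitely many boundary maps to consider, and each is $\epsilon_{j-1}$-admissible on a compact set. Property $E_d$ gives an extension at each point of that set. By compactness, finitely many extensions and a single $\epsilon_j$ suffice.

Triangulate $\Theta$ with simplices of diameter less than $\epsilon_{d-1}$, and pass to the barycentric subdivision. Label each vertex by the dimension of the simplex of which it is the barycenter. The labels lie in $\{0,\dots,\delta\}$ and are distinct on each simplex. Ordering the vertices by label identifies each $j$-simplex with $\Delta^j$, compatibly with its faces.

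We define a continuous map $\ell$ on the $(d-1)$-skeleton, one dimension at a time. On each $j$-simplex $\sigma$, we require it to be a member of $\Gamma_j$ that is $2\epsilon_j$-admissible at some point of $\sigma$. By the bound on diameters, it is then $\epsilon_j$-admissible at every point of every simplex containing $\sigma$. Property 1) starts the induction, and property 2) continues it.

Finally, split the labels into $\lceil(\delta+1)/d\rceil$ groups of size at most $d$. Let $U_i$ be the open set of points having positive barycentric weight on some vertex with a label in group $i$. These sets cover $\Theta$.

For $\theta\in U_i$, discard the weights of the vertices outside group $i$ and renormalize. The resulting point $\rho_i(\theta)$ depends continuously on $\theta$. It lies in a face, of dimension at most $d-1$, of a simplex containing $\theta$. Hence $\ell(\rho_i(\theta))\in O_\theta$, and $\ell\circ\rho_i$ is the required map on $U_i$. ∎

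## REFERENCES

[1] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin: Springer, 1998.

[3] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. Philadelphia: SIAM, 1994.

[4] J. Bu, A. Mesbahi, and M. Mesbahi, "On topological properties of the set of stabilizing feedback gains," arXiv:1904.08451, 2019.

[5] C. I. Byrnes and A. Lindquist, "The stability and instability of partial realizations," *Syst. Contr. Lett.*, vol. 2, 1982.

[6] E. B. Castelan, J.-C. Hennet, and E. R. L. Villarreal, "Quadratic characterization and use of output stabilizable subspaces," *IEEE Trans. Automat. Contr.*, vol. 48, 2003.

[7] E. J. Davison and R. Chatterjee, "A note on pole assignment in linear systems with incomplete state feedback," *IEEE Trans. Automat. Contr.*, vol. 16, 1971.

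[8] D. F. Delchamps, "Analytic feedback control and the algebraic Riccati equation," *IEEE Trans. Automat. Contr.*, vol. 29, 1984.

[9] L. El Ghaoui, F. Oustry, and M. AitRami, "A cone complementarity linearization algorithm for static output-feedback and related problems," *IEEE Trans. Automat. Contr.*, vol. 42, no. 8, pp. 1171–1176, 1997.

[10] M. Hazewinkel and R. E. Kalman, "On invariants, canonical forms and moduli for linear, constant, finite dimensional, dynamical systems," in *Mathematical Systems Theory*. Berlin: Springer, 1976.

[11] E. W. Kamen and P. P. Khargonekar, "On the control of linear systems whose coefficients are functions of parameters," *IEEE Trans. Automat. Contr.*, vol. 29, 1984.

[12] H. Kimura, "Pole assignment by gain output feedback," *IEEE Trans. Automat. Contr.*, vol. 20, pp. 509–516, 1975.

[13] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821, 2026.

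[14] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[15] D. G. Luenberger, "Observers for multivariable systems," *IEEE Trans. Automat. Contr.*, vol. 11, pp. 190–197, 1966.

[16] E. Michael, "Continuous selections II," *Ann. Math.*, vol. 64, pp. 562–580, 1956.

[17] J. W. Milnor and J. D. Stasheff, *Characteristic Classes*. Princeton: Princeton Univ. Press, 1974.

[18] M. Schönlein and F. Wirth, "Ensemble feedback methods for families of linear systems," arXiv:2606.22192, 2026.

[19] A. S. Schwarz, "The genus of a fiber space," *Amer. Math. Soc. Transl. Ser. 2*, vol. 55, pp. 49–140, 1966.

[20] S. Smale, "On the topology of algorithms, I," *J. Complexity*, vol. 3, pp. 81–89, 1987.

[21] E. D. Sontag, "An introduction to the stabilization problem for parametrized families of linear systems," *Contemp. Math.*, vol. 47, 1985.

[22] N. Steenrod, *The Topology of Fibre Bundles*. Princeton: Princeton Univ. Press, 1951.

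[23] V. L. Syrmos and F. L. Lewis, "Output feedback eigenstructure assignment using two Sylvester equations," *IEEE Trans. Automat. Contr.*, vol. 38, 1993.

[24] V. V. Uspenskij, "A selection theorem for C-spaces," *Topology Appl.*, vol. 85, 1998.

[25] X. Wang, "Pole placement by static output feedback," *J. Math. Syst., Estimation, Contr.*, vol. 2, pp. 205–218, 1992.
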